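# Learning discrete distributions from a few aggregates: tight bounds under user-level privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose each user holds $m$ samples from an unknown distribution on $k$ symbols. Liu, Suresh, Yu, Kumar and Riley showed that the number of users spent on user-level differential privacy can be cut by a factor of about $\sqrt m$. They also showed that it cannot be cut at all by a server that sees only the sum of the users' count vectors. We determine how far this barrier extends when the server sees $r$ sums.

For disjoint cohorts of users, the barrier persists until $r$ is of order $\min\{k,\log(1/\delta)\}/\varepsilon$. Once $r$ exceeds a constant multiple of $\log(1/\delta)/\varepsilon$, the privacy term in the user complexity of $\ell_1$ error $\alpha$ is
$$
\tilde\Theta\left(\frac{k}{\sqrt m\,\alpha\varepsilon}+\min\left\{\frac{k}{\alpha\varepsilon},\ \frac{k}{(rm)^{1/3}(\alpha\varepsilon)^{4/3}},\ \frac{k^2}{rm\,\alpha^2\varepsilon^2}\right\}\right).
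$$
On large alphabets, for constant $\alpha$ and $\varepsilon$, logarithmically many sums therefore save a factor of about $m^{1/3}$, and the full saving takes about $\sqrt m$ sums. The upper bound uses equal disjoint cohorts and runs in polynomial time. The lower bound allows arbitrary overlapping sums with polynomially bounded integer weights. It traces a user who is absent from the data but consistent with the aggregates.

## 1 Introduction

### 1.1 Differential privacy

Two distributions $P,P'$ are *$(\varepsilon,\delta)$-close* if every event $S$ satisfies $P(S)\le e^\varepsilon P'(S)+\delta$ and $P'(S)\le e^\varepsilon P(S)+\delta$.

**Definition 1** ([8, 9]). A randomized algorithm is *$(\varepsilon,\delta)$-private* at the user level if its output distributions are $(\varepsilon,\delta)$-close on any two datasets that differ only in the samples of one user. The case $\delta=0$ is called *pure* privacy.

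Good user-level algorithms exploit the concentration of a typical user's counts, and limit the influence of atypical users. In federated learning, however, the server may see only sums over cohorts of users, computed by secure aggregation [3]. An atypical user can then hide in the fluctuations of a cohort. We ask how much this costs, and whether a better choice of sums can reduce the cost.

### 1.2 Learning discrete distributions from aggregates

There are $s$ users, each with $m$ independent samples from a distribution $p$ on $[k]$. Write $n=sm$, and let $N(u)\in\mathbb Z_{\ge0}^k$ be the count vector of user $u$. The risk of an estimator $A$ with output $\hat p$ is
$$
R(A)=\sup_p\mathbb E\|\hat p-p\|_1 .
$$

**Definition 2.** Let $W\in\mathbb Z^{r\times s}$ be a fixed matrix whose entries have absolute value at most $M$, where $M\ge1$. An estimator is *$W$-restricted* if it depends on the data only through the $r$ vectors
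$$
\sum_{u=1}^s W_{ju}N(u),\qquad j=1,\dots,r .
$$
We call $W$ a *cohort scheme* if its rows are indicators of disjoint sets of users.

These are restricted estimators in the sense of [16], and only their output must be private. The case $M=1$ includes all sums over overlapping sets of users. Some bound on $M$ is necessary, since the single sum with weights $(m+1)^u$ reveals every $N(u)$.

Let $S^{(r)}_{m,\alpha,\varepsilon,\delta}$ be the least $s\ge r$ for which some such $W$ admits an $(\varepsilon,\delta)$-private $W$-restricted estimator of risk at most $\alpha$.

Throughout, $k\ge3$, $0<\varepsilon\le1$, $1\le r\le s$, and
$$
L=\log(kMn/\varepsilon).
$$
Logarithms are natural. The letters $c,C$ denote positive absolute constants, and $\lesssim$ hides such a constant. A tilde hides factors polylogarithmic in the parameters, including $M$ and, when $\delta>0$, $1/\delta$.

## 2 Previous results

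Without privacy, the user complexity is $\Theta(k/(m\alpha^2))$. With one sample per user, it is
$$
\Theta\left(\frac{k}{\alpha^2}+\frac{k}{\alpha(\varepsilon+\delta)}\right)\tag{1}
$$
by [6, 1]. For general $m$, the two ends of our problem are understood.

**One sum.** For small $\varepsilon+\delta$, Liu et al. [16, Theorem 1] proved that an estimator based on $\sum_uN(u)$ needs
$$
\Omega\left(\frac{k}{m\alpha^2}+\frac{k}{\alpha(\varepsilon+\delta)}\right)\tag{2}
$$
users. The Laplace mechanism attains this when $\delta\le\varepsilon$. Their proof couples two datasets and then reassigns the samples on which they differ to a few users, which does not change the sum.

**Every user's counts.** The same paper reduced the privacy term to $\tilde O(k/(\sqrt m\alpha\varepsilon))$, given about $\sqrt k/\varepsilon$ users, and proved a lower bound of this order for pure privacy. Esfandiari, Mirrokni and Narayanan [11] lowered the minimum number of users to $O(\log(1/\delta)/\varepsilon)$. They also extended the lower bound to small $\delta>0$ by tracing. Under pure privacy,
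$$
\tilde O\left(\frac{k}{m\alpha^2}+\frac{k}{\sqrt m\,\alpha\varepsilon}+\frac k\varepsilon\right)\tag{3}
$$
users suffice, by Ghazi et al. [12]. Kamath et al. [15] recently achieved (3) in polynomial time.

One can apply these algorithms with each cohort treated as a single user. This gives the term $k^2/(rm\alpha^2\varepsilon^2)$, which for $m\le k$ and logarithmic $r$ saves at most logarithmic factors over (2). To our knowledge, the best lower bound previously available for general $W$ was the unrestricted one. The gap between the two can be about $\sqrt m$.

## 3 New results

The error is governed by
$$
\Psi=s+\sqrt{rsm}+\min\left\{s\sqrt m,\ (rkms^3)^{1/4}\right\}.
$$
Our main result is a lower bound for every choice of sums.

**Theorem 1.** Let $\delta\le\varepsilon/\sqrt k$. For every $W$, every $(\varepsilon,\delta)$-private $W$-restricted estimator satisfies
$$
R(A)\ge c\min\left\{1,\ \sqrt{\frac kn}+\frac{k}{\varepsilon\Psi L^{3/2}}\right\}.
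$$

Equal disjoint cohorts match it up to logarithmic factors.

**Theorem 2.** Let $0<\delta<1$ and $r\ge40\log(6/\delta)/\varepsilon$. For $r$ disjoint cohorts of $\lfloor s/r\rfloor$ users each, there is a polynomial-time $(\varepsilon,\delta)$-private restricted estimator with
$$
R(A)\le C\left(\sqrt{\frac kn}+\frac{k\sqrt{L\log(6/\delta)}}{\varepsilon\Psi}\right).
$$

**Corollary 1.** If $\alpha\le c$, $0<\delta\le\varepsilon/\sqrt k$ and $r\ge40\log(6/\delta)/\varepsilon$, then
$$
S^{(r)}_{m,\alpha,\varepsilon,\delta}=\tilde\Theta\left(r+\frac{k}{m\alpha^2}+\frac{k}{\sqrt m\,\alpha\varepsilon}+\min\left\{\frac{k}{\alpha\varepsilon},\frac{k}{(rm)^{1/3}(\alpha\varepsilon)^{4/3}},\frac{k^2}{rm\,\alpha^2\varepsilon^2}\right\}\right).
$$

*Proof.* Up to logarithmic factors, risk $\alpha$ is attainable exactly when $s\ge k/(m\alpha^2)$ and $\Psi\ge k/(\alpha\varepsilon)$. Since $\Psi\le3s\sqrt m$, the second condition forces $s\gtrsim k/(\sqrt m\alpha\varepsilon)$. Given this, it holds when one of $s$, $(rkms^3)^{1/4}$ and $\sqrt{rsm}$ reaches $k/(\alpha\varepsilon)$. These are the three terms of the minimum. ∎

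For cohort schemes, Theorem 2 needs both its condition on $r$ and its condition $\delta>0$.

**Theorem 3.** Let $W$ be a cohort scheme with cohorts of arbitrary sizes, and let $A$ be $(\varepsilon,\delta)$-private and $W$-restricted.

(a) Let $1\le g\le k/2$ be an integer with $\delta\le\varepsilon e^{-g}/100$. If $r\le cg/\varepsilon$, then
$$
R(A)\ge c\min\left\{1,\frac{k}{\varepsilon s}\right\}.
$$

(b) If $\delta=0$, then for every $r$,
$$
R(A)\ge c\min\left\{1,\frac{k}{\varepsilon(s+\sqrt{rsm})}\right\}.
$$

For $e^{-k}\le\delta\le(\varepsilon/300)^2$, part (a) extends (2) from one sum to $c\log(1/\delta)/\varepsilon$ cohorts. Theorem 2 shows that the bound can fail by a polynomial factor with only a constant factor more cohorts. Part (b) gives the correct privacy term, up to logarithms, once $r=\tilde\Omega(k/\varepsilon)$. To attain it, use either the Laplace mechanism or (3) with cohorts as users.

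For constant $\alpha$ and $\varepsilon$, with $\delta=k^{-2}$ and $m\le k$, the bounds read as follows.

| What the server sees | Users needed | Source |
|---|---|---|
| The total count | $\Theta(k)$ | [16] |
| At most $c\log k$ cohort sums | $\Theta(k)$ | Theorem 3 |
| The best $r$ sums, $C\log k\le r\le\sqrt m$ | $\tilde\Theta(k/(rm)^{1/3})$ | Theorems 1 and 2 |
| Every user's counts | $\tilde\Theta(k/\sqrt m)$ | [16, 11] |

Aggregation also separates pure from approximate privacy in a regime where they agree at both ends. Take $\varepsilon=1$, $\alpha=c/\sqrt m$ and $C\log k\le m\le ck$. Whether $\delta=0$ or $\delta=k^{-2}$, the total count requires $\Theta(k\sqrt m)$ users, and full access requires $\tilde\Theta(k)$. With $m$ cohorts, approximate privacy needs only $\tilde\Theta(k)$ users, while pure privacy still needs $\Theta(k\sqrt m)$.

## 4 Lower bounds

### 4.1 Lower bound for arbitrary sums

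Put $\sigma=\sqrt{n/(rk)}$, so that
$$
\Psi=s+\sqrt{rn}+s\sqrt{m/\max\{1,\sigma\}} .\tag{4}
$$
In one of $r$ equal cohorts, the count of a symbol of probability $1/k$ fluctuates by about $\sigma$. A user holding $\sigma$ copies each of $m/\sigma$ symbols is hidden by these fluctuations. That user's count vector has length $\sqrt{m\sigma}$, whereas a typical user deviates from the mean by about $\sqrt m$. This accounts for the last term of (4).

To prove such a bound for every $W$, we use two lemmas. The first is a conditional form of the tracing argument of [4, 10]. It allows any independent resampling of the coordinates that can be explained by a change of one user.

**Lemma 1.** Let $(V_l,Y_l)$, $l\in[d]$, be independent pairs of finitely valued random variables. Let $Y'$ be a conditionally independent copy of $Y$ given $V$. Let $\hat\theta$ be a randomized function with values in $[-a,a]^d$, and set
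$$
\phi_l(y)=\mathbb E[\hat\theta_l(Y)\mid Y_l=y].
$$
Suppose $\delta\le\varepsilon/\sqrt d$. Suppose also that, with probability at least $1-\varepsilon^2/d$ over the value $(y,y')$ of $(Y,Y')$, the laws of $\hat\theta(y)$ and $\hat\theta(y')$ are $(\varepsilon,\delta)$-close. Then
$$
\sum_l\mathbb E\operatorname{Var}\big(\phi_l(Y_l)\mid V_l\big)\le36a^2\varepsilon^2 .
$$

The second lemma bounds the response to one sample in terms of the responses to many identical samples. Its dyadic form is analogous to Marchaud's inequality in approximation theory.

**Lemma 2.** Let $Q$ be a finitely supported distribution on $\mathbb Z^r$, let $w\in\mathbb Z^r$, and let $\phi:\mathbb Z^r\to\mathbb R$. Define
$$
h^2=\sum_y\Big(\sqrt{Q(y+w)}-\sqrt{Q(y)}\Big)^2,\qquad Q_j(y)=\min_{0\le i<j}Q(y+iw),
$$
$$
\mathcal E_j=\sum_yQ_j(y)\big(\phi(y+jw)-\phi(y)\big)^2 .
$$
For every power of two $t\ge1$,
$$
\Big|\sum_yQ(y)\big(\phi(y+w)-\phi(y)\big)\Big|\le\frac{\sqrt{\mathcal E_t}}{t}+4h\sum_{j=1,2,4,\dots,t/2}\sqrt{\mathcal E_j},
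$$
where the last sum is empty if $t=1$.

*Proof sketch of Theorem 1.* An accurate estimator must respond to changes of single samples. Lemma 2, with $w$ a column of $W$, bounds this response using $h$ and the energies $\mathcal E_j$. The aggregates carry only $rL$ nats about each symbol, which makes $h$ small on average.

To bound $\mathcal E_j$, we resample the aggregates of up to $m/(2j)$ pairs of symbols by steps of $jw$. The actual user usually lacks the samples to make these steps. We construct another dataset with the same aggregates in which one user can make all of them, and apply Lemma 1. The choice $t\approx\sigma$ then gives (4). The full proof is in Appendix A.2.

### 4.2 Lower bound for cohorts

Theorem 3 combines the reassignment idea of [16] with a packing argument [14] on blocks of $g$ pairs of symbols. Reassignment wastes at most one user per cohort. Packing tolerates a change of order $g/\varepsilon$ users, so this waste is harmless when $r\lesssim g/\varepsilon$. For part (b), we choose the coupling so that many cohorts do not change at all. The proof is in Appendix A.3.

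## 5 Algorithms

The algorithm limits the influence of each cohort separately on each symbol. Clipping a cohort's vector only in Euclidean norm would miss the last term of (4). For each symbol we compute a Huber-type estimate on the square-root scale. On this scale one clipping level works for all symbols, so no preliminary estimate of $p$ is needed.

A single propose-test-release step [7] checks that most cohorts agree. Agreement among users underlies the few-user algorithm of [11], and Huber estimators were used for user-level privacy in [17].

Set
$$
b=m\lfloor s/r\rfloor,\qquad \tau=32\sqrt L,\qquad \lambda=b/k+\tau^2,\qquad \Delta^2=\min\{m^2,\ m\tau\sqrt\lambda,\ k\tau^2\lambda\}.
$$
Let $\operatorname{clip}_\tau$ denote projection onto $[-\tau,\tau]$.

> **Algorithm 1: Estimation from cohort sums**
>
> **Input:** the count $N_{ji}$ of each symbol $i$ in each cohort $j$. Put $x_{ji}=N_{ji}+\lambda$.
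>
> 1. Compute $\Gamma=\min_i\max_{v\ge\sqrt\lambda}\big|\{j:\sqrt{x_{ji}}\in[v,v+\tau/8]\}\big|$.
> 2. Draw $\zeta\sim\mathrm{Lap}(2/\varepsilon)$. If $\Gamma+\operatorname{clip}_{r/20}(\zeta)<0.95r$, return the uniform distribution.
> 3. For each $i$, let $z_i$ be the smallest zero in $[\sqrt\lambda,\infty)$ of $F_i(z)=\sum_j\operatorname{clip}_\tau(x_{ji}/z-z)$.
> 4. Draw independent $\xi_i\sim\mathcal N(0,\nu^2)$, where $\nu=\dfrac{8\Delta\sqrt{2\log(2.5/\delta)}}{\varepsilon r\sqrt\lambda}$.
> 5. Put $\tilde p_i=((z_i+\xi_i)^2-\lambda)/b$. Return a distribution nearest to $\tilde p$ in $\ell_1$.

The function $F_i$ is continuous and nonincreasing. It is nonnegative at $\sqrt\lambda$ and eventually negative, so $z_i$ exists. One finds it by sorting the breakpoints of $F_i$ and solving a quadratic equation.

**Lemma 3.** Let $r\ge20$. If two datasets differ in one user and one of them has $\Gamma\ge0.9r$, then their vectors $z,z'$ satisfy
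$$
\|z-z'\|_2\le\frac{4\Delta}{r\sqrt\lambda}.
$$
If $\Gamma=r$, then $z_i^2=\frac1r\sum_jx_{ji}$ for every $i$.

The second statement says that clipping introduces no bias on typical data. Lemma 3 and Theorem 2 are proved in Appendix B.

## 6 Conclusion

For small $\delta>0$ and $r\gtrsim\log(1/\delta)/\varepsilon$, we have determined the user complexity of learning from $r$ sums of count vectors up to logarithmic factors. Overlaps and polynomially bounded weights offer at most a polylogarithmic advantage over equal disjoint cohorts.

We prove the threshold on $r$ and the pure-privacy rate only for cohort schemes. Their analogues for general $W$ remain open, as do the exact logarithmic factors. The lower bounds do not cover protocols in which users apply nonlinear maps, or mix different symbols, before summation.

## A Lower bounds

### A.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Put
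$$
\psi_l=\phi_l(Y_l)-\mathbb E[\phi_l(Y_l)\mid V_l],\qquad \Sigma=\sum_l\mathbb E\psi_l^2 .
$$
We must bound $\Sigma$. Let $Z=\langle\hat\theta(Y),\psi\rangle$ and $Z'=\langle\hat\theta(Y'),\psi\rangle$.

Given $Y_l$, the output $\hat\theta(Y)$ is independent of $V_l$. Hence
$$
\mathbb EZ=\sum_l\mathbb E[\phi_l(Y_l)\psi_l]=\Sigma .
$$
Given $V$ and $\hat\theta(Y')$, the $\psi_l$ are independent and centered. Hence $\mathbb EZ'=0$ and $\mathbb EZ'^2\le a^2\Sigma$. Both $|Z|$ and $|Z'|$ are at most $B=a\|\psi\|_1$, and $\mathbb EB^2\le a^2d\Sigma$.

Fix a value of $(V,Y,Y')$ at which the two output laws are close. Integrating the defining inequalities over level sets gives, conditionally,
$$
\mathbb EZ_+\le e^\varepsilon\mathbb EZ'_++\delta B,\qquad \mathbb EZ_-\ge e^{-\varepsilon}\mathbb EZ'_--\delta B .
$$
The conditional mean of $Z-Z'$ is therefore at most $2\varepsilon\mathbb E|Z'|+2\delta B$. At any other value it is at most $2B$. Averaging and applying Cauchy–Schwarz,
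$$
\Sigma\le2\varepsilon a\sqrt\Sigma+2\delta a\sqrt{d\Sigma}+2a\sqrt{d\Sigma}\cdot\frac{\varepsilon}{\sqrt d}\le6a\varepsilon\sqrt\Sigma .\qquad∎
$$

*Proof of Lemma 2.* Write $\nabla_j(y)=\phi(y+jw)-\phi(y)$ and $D_j=\sum_yQ_j(y)\nabla_j(y)$. We must bound $|D_1|$. The identities
$$
\nabla_{2j}(y)=\nabla_j(y)+\nabla_j(y+jw),\qquad Q_{2j}(y)=\min\{Q_j(y),Q_j(y+jw)\}
$$
give
$$
2D_j-D_{2j}=\sum_{\pm}\sum_y\big(Q_j(y)-Q_j(y\pm jw)\big)_+\nabla_j(y).
$$
Both $\sqrt{Q_j(y)}$ and $\sqrt{Q_j(y+jw)}$ are values of $\sqrt Q$ on $\{y+iw:0\le i<2j\}$. Their difference is therefore at most
$$
\sum_{i=0}^{2j-2}\Big|\sqrt{Q(y+(i+1)w)}-\sqrt{Q(y+iw)}\Big| .
$$
As a function of $y$, this has $\ell_2$ norm at most $2jh$.

Using $(x-x')_+\le2\sqrt x\,|\sqrt x-\sqrt{x'}|$ and Cauchy–Schwarz, we obtain $|2D_j-D_{2j}|\le8jh\sqrt{\mathcal E_j}$. Equivalently,
$$
\left|\frac{D_j}{j}-\frac{D_{2j}}{2j}\right|\le4h\sqrt{\mathcal E_j}.
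$$
Sum this over $j=1,2,4,\dots,t/2$. Finally, $|D_t|\le\sqrt{\mathcal E_t}$ because $\sum_yQ_t(y)\le1$. ∎

### A.2 Detailed proof of Theorem 1

The term $\sqrt{k/n}$ is the non-private bound, so we prove the other term.

A user-level private estimator is also private with respect to each of its $n$ samples. By (1), its risk is at least $c\min\{1,k/(\varepsilon n)\}$. If $m<16L$, then $n\le16L\Psi$ and this proves the theorem. Assume from now on that $m\ge16L$.

**The hard family.** Let $d=\lfloor(k-1)/2\rfloor\ge k/4$. We use a padding symbol $0$ and $d$ pairs of symbols $(l,+),(l,-)$. Let $a\le1/2$, to be chosen later. For $\theta\in[-a,a]^d$, set
$$
p_\theta(0)=\frac{19}{20},\qquad p_\theta(l,\pm)=\frac{1\pm\theta_l}{40d}.
$$
Let $\hat\theta_l$ be the projection of $20d(\hat p(l,+)-\hat p(l,-))$ onto $[-a,a]$. Then
$$
\|\hat p-p_\theta\|_1\ge\frac1{20d}\sum_l|\hat\theta_l-\theta_l| .\tag{5}
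$$

Let $T_{lu}$ be the number of samples of user $u$ in pair $l$. Write $T_l=(T_{lu})_u$ and $T^*=\max_{l,u}T_{lu}$. The law of $T$ does not depend on $\theta$. Call $T$ *good* if
$$
\sum_lT_{lu}\le m/4\ \text{ for every }u,\qquad T^*\le m/k+3L .
$$
A sum $X$ of independent indicators satisfies
$$
\Pr[X\ge x]\le\exp\big((e-1)\mathbb EX-x\big).\tag{6}
$$
So $T$ fails to be good with probability at most $se^{-m/8}+sde^{-3L}\le1/2$.

Fix a good $T$ and a parameter $\theta$. Everything below is conditional on $T$. The signs of the samples in pair $l$ are independent, and each is $+$ with probability $\beta_l=(1+\theta_l)/2\in[1/4,3/4]$.

Let $w_u$ be column $u$ of $W$, and let
$$
Y_l=\sum_uN_{(l,+)}(u)\,w_u\in\mathbb Z^r
$$
be the aggregate of the symbol $(l,+)$. Call its law $P_l$. The $Y_l$ are independent.

The aggregate of $(l,-)$ is $WT_l-Y_l$. In every dataset, the aggregates of all symbols add up to $m\sum_uw_u$, which determines the aggregate of the padding symbol. Thus $\hat\theta$ is a randomized function of $Y$. Define $\phi_l$ as in Lemma 1, and set it to zero outside the support of $P_l$.

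For $T_{lu}\ge1$, let $Q^{lu}$ be the law of $Y_l$ with one of user $u$'s samples in pair $l$ left out. Then
$$
P_l(y)=(1-\beta_l)Q^{lu}(y)+\beta_lQ^{lu}(y-w_u).\tag{7}
$$
Let $h_{lu}$, $Q_j^{lu}$ and $\mathcal E^{lu}_j$ be the quantities in Lemma 2 for $(Q^{lu},w_u,\phi_l)$. Terms with $T_{lu}=0$ are omitted from all sums.

**Step 1: few sums imply small shifts.** We claim that
$$
\sum_{l,u}T_{lu}h_{lu}^2\le8drL .\tag{8}
$$
We use the standard comparison between information and Hellinger distance, as in [2]. Let $\chi$ be the sign of one sample of user $u$ in pair $l$. The two conditional laws of $Y_l$ given $\chi$ are $Q^{lu}$ and its shift by $w_u$. Since $\mathrm{KL}(P\|P')\ge\|\sqrt P-\sqrt{P'}\|_2^2$,
$$
I(\chi;Y_l)\ge\frac14\Big\|\sqrt{Q^{lu}}-\sqrt{P_l}\Big\|_2^2+\frac14\Big\|\sqrt{Q^{lu}(\cdot-w_u)}-\sqrt{P_l}\Big\|_2^2\ge\frac{h_{lu}^2}{8}.
$$
The signs in pair $l$ are independent, so these mutual informations sum to at most
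$$
H(Y_l)\le r\log(2Mn+1)\le rL .
$$
Summing over $l$ proves (8).

**Step 2: privacy bounds the energies.** We claim that for every user $u$ and every integer $1\le j\le m/(8L)$,
$$
\sum_lT_{lu}\mathcal E_j^{lu}\le288a^2\varepsilon^2(T^*+j).\tag{9}
$$
Put $\rho_l=T_{lu}/(T^*+j)\le1$. Independently for each $l$, generate $(V_l,Y_l)$ as follows.

- With probability $\frac12\rho_lQ_j^{lu}(y)$, set $V_l=(y,\text{active})$. Then let $Y_l$ be $y$ or $y+jw_u$, according to a fair coin.
- With probability $P_l(y)-\frac14\rho_l\big(Q_j^{lu}(y)+Q_j^{lu}(y-jw_u)\big)$, set $V_l=(y,\text{inactive})$ and $Y_l=y$.

A pair with $T_{lu}=0$ is always inactive. The second probability is nonnegative by (7), because $Q_j^{lu}(y)\le Q^{lu}(y)$ and $Q_j^{lu}(y-jw_u)\le Q^{lu}(y-w_u)$. By construction $Y_l\sim P_l$, and
$$
\mathbb E\operatorname{Var}\big(\phi_l(Y_l)\mid V_l\big)=\rho_l\mathcal E_j^{lu}/8 .
$$
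So (9) follows from Lemma 1 once we check its closeness hypothesis.

The expected number of active pairs is at most $\sum_lT_{lu}/(2j)\le m/(8j)$. By (6), at most $m/(2j)$ pairs are active, except with probability at most
$$
e^{-m/(4j)}\le e^{-2L}\le\varepsilon^2/d .
$$
Fix such a $V$. We construct datasets for all values of $Y$ compatible with $V$, in such a way that they differ only in user $u$. Recall that every point in the support of $P_l$ equals $Wx$ for some integer vector $0\le x\le T_l$.

- If $V_l=(y,\text{inactive})$, choose such an $x$ with $Wx=y$. Give the users the counts $x$ for $(l,+)$ and $T_l-x$ for $(l,-)$.
- If $V_l=(y,\text{active})$, both $y$ and $y+jw_u$ lie in the support. Choose $0\le x,x'\le T_l$ with $Wx=y$ and $Wx'=y+jw_u$. Give the users the counts $x$ for $(l,+)$ and $T_l-x'$ for $(l,-)$.

These choices depend only on $V$. Each user $u'$ has so far received at most $2\sum_lT_{lu'}\le m/2$ samples.

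Next, for each active pair, give user $u$ a further $j$ samples. They are all $(l,-)$ if $Y_l=y$, and all $(l,+)$ otherwise. In both cases the aggregates of $(l,+)$ and $(l,-)$ become exactly $Y_l$ and $WT_l-Y_l$. This adds at most $m/2$ samples to user $u$.

Finally, fill every user up to $m$ samples with the padding symbol. Its aggregate is then correct, because it is determined by the others.

The datasets for $Y$ and $Y'$ differ only in user $u$. Since $A$ is private and sees only the aggregates, the output laws at $Y$ and $Y'$ are $(\varepsilon,\delta)$-close. This proves (9).

**Step 3: the total response is small.** Let $G_l(\theta)=\mathbb E[\hat\theta_l\mid\theta,T]$. The function $\phi_l$ does not depend on $\theta_l$. Differentiating one sample at a time gives
$$
\frac{\partial G_l}{\partial\theta_l}=\frac12\sum_uT_{lu}\sum_yQ^{lu}(y)\big(\phi_l(y+w_u)-\phi_l(y)\big).
$$
Let $t$ be the largest power of two not exceeding $\min\{\max\{1,\sigma\},m/(8L)\}$. Apply Lemma 2 to each term, and then apply Cauchy–Schwarz with weights $T_{lu}$. Using (8), (9) and $\sum_{l,u}T_{lu}\le n$, we obtain
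$$
\sum_l\frac{\partial G_l}{\partial\theta_l}\lesssim a\varepsilon\,(\mathrm I+\mathrm{II}),
$$
where
$$
\mathrm I=\frac{s\sqrt{m(T^*+t)}}{t},\qquad \mathrm{II}=\sqrt{srkL}\sum_{j=1,2,4,\dots,t/2}\sqrt{T^*+j}.
$$
We bound these using $T^*\le m/k+3L$ and the identities
$$
sm/\sqrt k=\sigma\sqrt{rn},\qquad \sqrt{srk\sigma}=s\sqrt{m/\sigma}.
$$

If $\sigma<1$, then $t=1$ and $\mathrm{II}=0$. In this case $\mathrm I\lesssim\sqrt{rn}+s\sqrt{mL}$.

If $\sigma\ge1$, then $\log_2t\lesssim\min\{L,\sqrt\sigma\}$, and so
$$
\mathrm{II}\lesssim\sqrt{srkL}\Big(\sqrt{T^*}\log_2t+\sqrt t\Big)\lesssim L^{3/2}\sqrt{rn}+Ls\sqrt{m/\sigma}.
$$
There are two possibilities for $\mathrm I$ in this case. If $t>\sigma/2$, then $\mathrm I\lesssim\sqrt{rn}+s\sqrt{Lm/\sigma}$. Otherwise $t>m/(16L)$, and $T^*+t\le m$ gives $\mathrm I\le16Ls$.

By (4), in every case and for every $\theta$,
$$
\sum_l\frac{\partial G_l}{\partial\theta_l}\le C_1a\varepsilon L^{3/2}\Psi\tag{10}
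$$
for an absolute constant $C_1$.

**Step 4: a small response forces error.** Choose
$$
a=\min\left\{\frac12,\ \frac{d}{2C_1\varepsilon L^{3/2}\Psi}\right\},
$$
so that the right side of (10) is at most $d/2$. We finish with the usual integration by parts [13, 5].

Draw the $\theta_l$ independently from the density $\varphi(x)=a^{-1}\cos^2(\pi x/(2a))$ on $[-a,a]$. This density vanishes at both endpoints, and $\int\varphi'^2/\varphi=\pi^2/a^2$. Therefore
$$
1-\mathbb E\frac{\partial G_l}{\partial\theta_l}=\mathbb E\left[(\hat\theta_l-\theta_l)\frac{\varphi'(\theta_l)}{\varphi(\theta_l)}\right]\le\frac\pi a\sqrt{2a\,\mathbb E|\hat\theta_l-\theta_l|}.
$$
Averaging over $l$ and applying Jensen's inequality gives
$$
\frac1d\sum_l\mathbb E|\hat\theta_l-\theta_l|\ge\frac{a}{8\pi^2}.
$$
This holds for every good $T$. Since $T$ is independent of $\theta$ and is good with probability at least $1/2$, (5) yields $R(A)\ge a/(320\pi^2)$. ∎

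### A.3 Proof of Theorem 3

For part (b), take $g=\lfloor k/2\rfloor$. In both parts, use $d=g\lfloor k/(2g)\rfloor\ge k/4$ pairs of symbols, divided into blocks of $g$ pairs. For $0<a\le1/2$ and $v\in\{-1,0,1\}^d$, let
$$
p_v(l,\pm)=\frac{1\pm av_l}{2d}.
$$
Let $\hat v_l$ be the sign of $\hat p(l,+)-\hat p(l,-)$, with ties broken arbitrarily. When $v\in\{\pm1\}^d$, each wrong sign contributes at least $a/d$ to the error.

**The coupling.** Fix $v\in\{\pm1\}^d$ and a block. Let $v^0$ be zero on the block and equal to $v$ elsewhere. We couple datasets from $p_v$ and $p_{v^0}$. Give corresponding samples the same pair, and outside the block give them the same sign.

Suppose cohort $j$ has $b_j$ samples in the block. The number of them whose sign agrees with $v$ is $\mathrm{Bin}(b_j,(1+a)/2)$ in the first dataset and $\mathrm{Bin}(b_j,1/2)$ in the second. Given this number, the set of agreeing samples is uniform.

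Couple the two numbers maximally. Their likelihood ratio is increasing, so the first number is always at least the second. Choose the two sets of agreeing samples to be nested. Then the datasets differ in $D_j$ samples of cohort $j$, where
$$
\mathbb E[D_j\mid b_j]=ab_j/2,\qquad \Pr[D_j>0\mid b_j]\le\min\{1,a\sqrt{b_j}\}.
$$
The last bound follows from Pinsker's inequality.

Permute the samples within each cohort, in the same way in both datasets, so that the differences belong to $\lceil D_j/m\rceil$ users. No aggregate changes. Since $\sum_j\mathbb Eb_j\le ng/d$, the number $K$ of users who now differ satisfies
$$
\mathbb EK\le\min\left\{r,\ a\sqrt{rng/d}\right\}+\frac{asg}{2d}.
$$

Let $c_0=10^{-4}$. In part (a), assume $r\le c_0g/(2\varepsilon)$ and take $a=\min\{1/2,c_0d/(\varepsilon s)\}$. In part (b), where $g=d$, take $a=\min\{1/2,c_0d/(\varepsilon(s+\sqrt{rn}))\}$. In both cases $\mathbb EK\le c_0g/\varepsilon$. Hence $\varepsilon K\le g/100$ with probability at least $0.99$.

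**Packing.** Datasets that differ in $K$ users have $(K\varepsilon,\delta e^{K\varepsilon}/\varepsilon)$-close outputs. Let $E_v$ be the event that $\hat v$ and $v$ differ in at most $g/4$ coordinates of the block. The coupling gives
$$
\Pr_{p_v}[E_v]\le0.01+e^{g/100}\left(\Pr_{p_{v^0}}[E_v]+\frac\delta\varepsilon\right).
$$
Average over uniform $v\in\{\pm1\}^d$. Under $p_{v^0}$, the output is independent of the signs in the block. By Hoeffding's inequality, the average of the right side is at most
$$
0.01+e^{g/100}\left(e^{-g/8}+e^{-g}/100\right)\le0.92 .
$$
Each block therefore has at least $g/50$ wrong signs in expectation. Summing over blocks gives $R(A)\ge a/50$. ∎

## B Analysis of the algorithm

### B.1 Proof of Lemma 3

The two datasets differ in the counts of at most one cohort $j_0$, by a vector $\gamma$ with $\|\gamma\|_1\le2m$. Fix a symbol $i$. There are a number $v\ge\sqrt\lambda\ge\tau$ and a set $J$ of at least $0.9r-1\ge0.85r$ cohorts, not containing $j_0$, such that $\sqrt{x_{ji}}\in[v,v+\tau/8]$ for all $j\in J$.

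Let $I=[v-\tau/4,\ v+3\tau/8]$. For $j\in J$ and $z\in I$, put $y=\sqrt{x_{ji}}-z$. Then $|y|\le3\tau/8$ and $z\ge3\tau/4$, so
$$
x_{ji}/z-z=y\,(2+y/z),\qquad 3/2\le2+y/z\le5/2 .
$$
Thus no term with $j\in J$ is clipped on $I$. Each such term is at least $3\tau/8$ at the left endpoint of $I$, and at most $-3\tau/8$ at the right endpoint.

The other terms contribute at most $0.15r\tau$ in absolute value. So, for both datasets, $F_i$ is positive at the left endpoint and negative at the right. Hence $z_i,z_i'\in I$.

On $I$, each term with $j\in J$ has derivative at most $-1$, and the other terms are nonincreasing. For $z\ge\sqrt\lambda$, the two versions of $F_i(z)$ differ by at most $\min\{|\gamma_i|/\sqrt\lambda,2\tau\}$. Therefore
$$
|z_i-z_i'|\le\frac{2}{r\sqrt\lambda}\min\{|\gamma_i|,\ 2\tau\sqrt\lambda\}.
$$
The first claim follows because
$$
\sum_i\min\{|\gamma_i|,2\tau\sqrt\lambda\}^2\le\min\{4m^2,\ 4m\tau\sqrt\lambda,\ 4k\tau^2\lambda\}=4\Delta^2 .
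$$

If $\Gamma=r$, run the same argument on that dataset with $J=[r]$. Nothing is clipped on $I$, so $F_i(z_i)=0$ reads $rz_i^2=\sum_jx_{ji}$. ∎

### B.2 Proof of Theorem 2

**Differential privacy.** One user changes $\Gamma$ by at most one. The noise $\zeta$ is clipped with probability $e^{-r\varepsilon/40}\le\delta/6$. Comparison with the Laplace mechanism shows that the test in step 2 is $(\varepsilon/2,\delta/2)$-private.

Consider two datasets that differ in one user. If both have $\Gamma<0.9r$, both fail the test with certainty. Otherwise Lemma 3 applies. The two laws of $z+\xi$ are then $(\varepsilon/2,\delta/2)$-close, by the guarantee of the Gaussian mechanism [9, Theorem A.1]. The output is a function of the test result and of $z+\xi$, so composition gives $(\varepsilon,\delta)$-closeness.

**Utility.** Let $N$ be binomial with mean $\mu$. Chernoff's bound and the inequality $x\log(x/\mu)-x+\mu\ge(\sqrt x-\sqrt\mu)^2$ give
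$$
\Pr\left[|\sqrt N-\sqrt\mu|>\sqrt{3L}\right]\le2e^{-3L}.
$$
The map $y\mapsto\sqrt{y^2+\lambda}$ is $1$-Lipschitz, and $2\sqrt{3L}\le\tau/8$. By a union bound, $\Gamma=r$ except with probability at most $2rke^{-3L}\le1/n$.

When $\Gamma=r$, the test passes. By Lemma 3, $\bar p_i=(z_i^2-\lambda)/b$ is then the empirical distribution of the $rb\ge n/2$ samples in the cohorts. That empirical distribution has expected error at most $\sqrt{2k/n}$.

Put $\eta=k\nu\sqrt\lambda/b$. Since $b\le k\lambda$, we have $\sum_iz_i\le\sqrt{k(b+k\lambda)}\le k\sqrt{2\lambda}$. Therefore
$$
\mathbb E_\xi\|\tilde p-\bar p\|_1\le\frac{2\nu\sum_iz_i+k\nu^2}{b}\le3\eta+\eta^2 .
$$
The final projection at most doubles the error, and the error never exceeds $2$. Thus
$$
R(A)\lesssim\sqrt{\frac kn}+\eta\lesssim\sqrt{\frac kn}+\frac{k\Delta\sqrt{\log(6/\delta)}}{\varepsilon n}.\tag{11}
$$

It remains to bound $\Delta$. By definition, $\Delta^2\le m^2$ and
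$$
\Delta^2\le m\tau\sqrt\lambda\lesssim Lm\max\{1,\sigma\}.
$$
We also have $\Delta^2\lesssim Lb$. If $b/k\ge\tau^2$, this follows from $k\tau^2\lambda\le2\tau^2b$. Otherwise it follows from $m\tau\sqrt\lambda\le2m\tau^2$ and $m\le b$.

Since $b\le n/r$, these three bounds and (4) give
$$
\Delta\lesssim\sqrt L\,\min\left\{m,\ \sqrt{n/r},\ \sqrt{m\max\{1,\sigma\}}\right\}\le\frac{3n\sqrt L}{\Psi}.
$$
Substituting into (11) completes the proof. ∎
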